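\documentclass[twoside,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{Theorem}{Theorem}
\newenvironment{proof}{\noindent{\em Proof:} \ }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{FADO: A Two-Point Proof of the Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a proof, a few lines long, of Pelckmans' bound on the number of false alarms of the online detector FADO.
Along the ray from the current centre to a flagged transaction, a suitable function is affine.
It is non-negative at the centre and non-positive at the transaction, so it does not increase.
Adding this up over the alarms gives the bound, with an explicit constant.

The proof needs none of the lemmas of the original analysis.
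It keeps the potential of the classical subgradient argument, but does without the subgradient (Cauchy--Schwarz) inequality.
The same function gives a smaller exponent when the detection radius is held fixed.
When the radius is unrestricted, the order of the bound is shown to be exact.
\end{abstract}

\section{Introduction}

A detector that runs indefinitely is useful only if its false alarms remain few, in whatever order the data arrive.
Pelckmans \cite{pelckmans} showed that this can be guaranteed without a probabilistic model, by a rule much like the perceptron.

We use the vocabulary of that paper.
The data are {\em transactions} $\yv_1,\yv_2,\dots\in\R^n$.
The detector keeps a {\em centre}, raises an {\em alarm} when a transaction lies at distance $\epsilon$ or more from it, and then steps towards that transaction (Alg.~\ref{alg.fado}).
The stream is {\em realisable with margin} $\mu>0$ if it stays within distance $\epsilon-\mu$ of some unknown point $\bar\wv$.
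Every alarm is then a {\em mistake}.
The main result of \cite{pelckmans}, Theorem 1 there, bounds the number $m_t$ of mistakes up to time $t$ by
\begin{equation}
	m_t = O\left(\left(\frac{\|\bar\wv\|^2}{\mu}\right)^{\frac{2}{1-2\tau}}\right),
	\label{eq.source}
\end{equation}
where $0<\tau<\frac12$ sets the decay of the gains and $\|\cdot\|$ is the Euclidean norm.

\begin{algorithm}
\caption{FADO($\epsilon$) of \cite{pelckmans}, with gains $\gamma_k=k^{-1/2-\tau}$ indexed by alarms}
\label{alg.fado}
\begin{algorithmic}
\STATE Start from $\wv=0$ and $k=0$.
\FOR {$t=1,2,\dots$}
\STATE (1) Read $\yv_t$.
\STATE (2) If $\|\yv_t-\wv\|\geq\epsilon$, raise an alarm, increase $k$ by one, and replace $\wv$ by
\[ \wv+\gamma_k\,\frac{\yv_t-\wv}{\|\yv_t-\wv\|}. \]
\STATE (3) Record $m_t=k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two earlier approaches lead to such a bound.
\begin{itemize}
\item The first compares $\bar\wv^T\wv$ with $\|\wv\|$, as in Novikoff's analysis of the perceptron \cite{novikoff}.
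	This is the route of \cite{pelckmans}, and the only published proof of (\ref{eq.source}) known to us.
	It produces a sum of cross terms of unknown sign on both sides of an inequality, once under a square root.
	That sum is bounded from below and from above, and is then eliminated by the `AC-lemma'.

\item The second follows the squared distance $\|\wv-\bar\wv\|^2$.
	For the perceptron this is due to Ridgway \cite{ridgway} (see \cite{block}), and it is the standard analysis of the subgradient method of Shor and Polyak \cite{shor,polyak}.
	Finite convergence results for convex inequalities use it too \cite{kolobov,bauschketung}.
	The closest to our setting is that of Bauschke and Tung \cite[Proposition 2.1 and Corollary 2.5]{bauschketung}.
	One expands the square, bounds the cross term by the subgradient inequality, and sums.
	These works do not discuss FADO, but the argument applies to the functions $\wv\mapsto\|\yv_t-\wv\|-\epsilon$, and is much shorter than the first.
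\end{itemize}

We take the squared distance and the summation from the second approach, and remove its middle step.
The cross term is never written down or estimated: it is enough to read off the sign of one affine function at two points.
That this function is affine is an old fact.
It amounts to Stewart's theorem in plane geometry, or to the identity for the squared norm of an affine combination used throughout fixed point theory \cite[Chapter 2]{combettes}.
The saving over \cite{pelckmans} is large.
The saving over the subgradient argument, which is itself very short, is that single step, and it costs a factor of two in one constant.

Section 2 contains the proof and some further consequences of the method.
Section 3 constructs streams on which the order of the bound is attained, and Section 4 concludes.

\section{FADO: Counting the Alarms}

Throughout, $\epsilon>0$ and $0<\tau<\frac12$.
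The centre moves only at alarms, so we let $r_k$ be its distance to $\bar\wv$ after the $k$th alarm, with $r_0=\|\bar\wv\|$.
We also write
\[
	\zeta=\sum_{k\geq1}\gamma_k^2=\sum_{k\geq1}k^{-1-2\tau}\leq 1+\frac{1}{2\tau},
	\qquad
	B=\|\bar\wv\|^2+\zeta .
\]
The first subsection is the complete proof of the main theorem. It uses nothing that comes after it.

\subsection{Realisable case, any radius $\epsilon$}

The assumption is that for some $\bar\wv$ and $\mu>0$,
\begin{equation}
	\|\yv_t-\bar\wv\|\leq\epsilon-\mu\quad\mbox{for all } t.
	\label{eq.margin}
\end{equation}

\begin{Theorem}
\label{thm.main}
If (\ref{eq.margin}) holds, then for all $t$
\begin{equation}
	m_t\leq\left(\frac{\|\bar\wv\|^2+\zeta}{\mu}\right)^{\frac{2}{1-2\tau}}.
	\label{eq.main}
\end{equation}
\end{Theorem}

The bound is independent of $t$, $n$ and $\epsilon$.
It is (\ref{eq.source}) with the constant made explicit.
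Indeed, the $O(\cdot)$ of \cite{pelckmans} absorbs $\zeta$ into $\|\bar\wv\|^2$, through the condition $a=O(c^2)$ of the AC-lemma.
For $\|\bar\wv\|\geq 1$, say, the constant is at most $(1+\zeta)^{2/(1-2\tau)}$.
Section 3 shows that for small $\|\bar\wv\|$ the additive term cannot be omitted.

\medskip
\begin{proof}
Consider the $k$th alarm.
Let $\wv$ be the centre just before it, and write the flagged transaction as $\yv=\wv+\rho\vv$, with $\|\vv\|=1$ and $\rho\geq\epsilon$.
The function
\[
	f(s)=\|\wv+s\vv-\bar\wv\|^2-s(s-\mu)
\]
is affine, as the terms in $s^2$ cancel.
Clearly $f(0)\geq0$, and $f(\rho)\leq 0$ because $\|\yv-\bar\wv\|\leq\rho-\mu\leq\rho$.
So $f$ is non-increasing, and $f(\gamma_k)\leq f(0)$ reads
\[
	r_k^2+\mu\gamma_k\leq r_{k-1}^2+\gamma_k^2 .
\]
If $m=m_t\geq1$, adding these inequalities for $k=1,\dots,m$ gives
\begin{equation}
	r_m^2+\mu\sum_{k=1}^m\gamma_k\leq\|\bar\wv\|^2+\zeta .
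	\label{eq.sum}
\end{equation}
The gains decrease, so the left side is at least $\mu m\gamma_m=\mu m^{1/2-\tau}$.
\end{proof}

The proof allows the step to overshoot the transaction ($\gamma_k>\rho$).
It holds unchanged in any real inner product space, and so covers kernel versions of the algorithm.

\subsection{Realisable case, fixed radius $\epsilon$}

An affine function that goes from $f(0)\geq0$ to $f(\rho)\leq0$ falls at a rate of at least $f(0)/\rho$.
Keeping this rate improves the bound when $\epsilon$ is not too large.

\begin{Theorem}
\label{thm.fixed}
Assume (\ref{eq.margin}) and put $D=\epsilon+\sqrt B$. Then for all $t$
\[
	m_t\leq\max\left\{2\left(\frac{2}{\mu}\right)^{\frac{2}{1+2\tau}},\
	\left(2D\ln\Bigl(1+\frac{2D}{\mu}\Bigr)\right)^{\frac{2}{1-2\tau}}\right\}.
\]
\end{Theorem}

For fixed $\epsilon$ and $\bar\wv$, the exponent of $1/\mu$ thus drops from $2/(1-2\tau)$ to $2/(1+2\tau)$.
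For fixed $\epsilon$ and $\mu$, the factor $\|\bar\wv\|^2$ is replaced by one of order $\|\bar\wv\|\ln\|\bar\wv\|$.
This is consistent with the experiments of \cite{pelckmans}, where $\epsilon=1$ and both dependences were found to be milder than in (\ref{eq.source}).

\medskip
\begin{proof}
By (\ref{eq.sum}), every $r_k$ is at most $\sqrt B$. Hence $\rho\leq D$ at every alarm, and $f(\gamma_k)\leq(1-\gamma_k/D)f(0)$. That is,
\[
	r_k^2\leq\Bigl(1-\frac{\gamma_k}{D}\Bigr)r_{k-1}^2-\gamma_k(\mu-\gamma_k).
\]
Let $K=\lfloor(2/\mu)^{2/(1+2\tau)}\rfloor$ and $q_k=r_k^2+\mu D/2$.
For $k>K$ we have $\gamma_k<\mu/2$, and so
\[
	q_k\leq(1-\gamma_k/D)\,q_{k-1}\leq e^{-\gamma_k/D}q_{k-1}.
\]
If $m=m_t>2K$, then $\sum_{K<k\leq m}\gamma_k\geq\frac12m^{1/2-\tau}$, and therefore
\[
	\frac{\mu D}{2}\leq q_m\leq\Bigl(D^2+\frac{\mu D}{2}\Bigr)\exp\Bigl(-\frac{m^{1/2-\tau}}{2D}\Bigr).
\]
Taking logarithms gives the second term of the maximum. Otherwise $m\leq 2K$.
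\end{proof}

\subsection{Power, Faulty Transactions and Unknown $\epsilon$}

The AC-lemma also underlies the three companion results of \cite{pelckmans}. It can be avoided there as well.

We now make no assumption on the stream or on the positive gains.
At the $k$th alarm, with $\wv,\yv,\vv,\rho$ as before, put $\eta_k=\rho-\|\yv-\bar\wv\|$ and
\begin{equation}
	g(s)=\|\wv+s\vv-\bar\wv\|^2-(s-\eta_k)^2 .
	\label{eq.g}
\end{equation}
This function is affine, $g(\rho)=0$, and $g(0)\geq0$ by the triangle inequality.
Adding up $g(\gamma_k)\leq g(0)$ gives
\begin{equation}
	r_m^2+2\sum_{k=1}^m\gamma_k\eta_k\leq\|\bar\wv\|^2+\sum_{k=1}^m\gamma_k^2 .
	\label{eq.classical}
\end{equation}
This is exactly the classical subgradient estimate \cite{shor,polyak}.
Under (\ref{eq.margin}) we have $\eta_k\geq\mu$, so at the price of the triangle inequality one may replace $\mu$ by $2\mu$ in (\ref{eq.main}).

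\begin{itemize}
\item {\em Power.}
	Suppose (\ref{eq.margin}) holds up to time $T$.
	The centre is then within $\sqrt B$ of $\bar\wv$, so $\yv_{T+1}$ is flagged whenever $\|\yv_{T+1}-\bar\wv\|\geq\epsilon+\sqrt B$.
	If $m_T\geq1$, Theorem \ref{thm.main} gives $\sqrt B\leq B\mu^{-1/2}m_T^{-(1-2\tau)/4}$.
	This is the threshold of \cite[Theorem 2]{pelckmans}, whose proof also fixes a margin $\mu>0$.

\item {\em Faulty transactions.}
	Let $\delta_s=\max\{0,\|\yv_s-\bar\wv\|-\epsilon+\mu\}$ and $\sigma_t=\sum_{s\leq t}\delta_s^2$.
	If the $k$th alarm occurs at time $s$, then $\eta_k\geq\mu-\delta_s$.
	So (\ref{eq.classical}) and the Cauchy--Schwarz inequality give
	\[
		\mu\, m_t^{1/2-\tau}\leq \frac B2+\sqrt{\zeta\sigma_t}.
	\]
	The order of (\ref{eq.main}) therefore persists while $\sigma_t=O(B^2)$.
	In \cite[Theorem 3]{pelckmans} the weaker condition $\sigma_t=O(\|\bar\wv\|^8)$ is stated, but it does not suffice for $\tau<\frac14$.
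	To see this, present transactions at distance $\epsilon$ from $\bar\wv$, on the side opposite the current centre.
	All of them are flagged, and $m_t=\sigma_t/\mu^2$.

\item {\em Unknown radius.}
	The second algorithm of \cite{pelckmans} uses gains $\gamma_k=\gamma_0k^{-1/2-\tau}$, and raises its $k$th alarm when $\gamma_k\rho\geq1$.
	If $\|\yv_t-\bar\wv\|\leq\epsilon$ for all $t$, then $2\gamma_k\eta_k\geq2-2\gamma_k\epsilon\geq1-\gamma_k^2\epsilon^2$.
	With $\zeta=\sum_k k^{-1-2\tau}$ as before, (\ref{eq.classical}) yields
	\[
		m_t\leq\|\bar\wv\|^2+(1+\epsilon^2)\gamma_0^2\,\zeta ,
	\]
	which is \cite[Theorem 4]{pelckmans} with explicit constants.
\end{itemize}

\section{Worst-case streams}

We return to Alg.~\ref{alg.fado}, and check that the short proof loses only a constant factor.

\begin{Theorem}
\label{thm.lower}
Let $n\geq2$ and $\|\bar\wv\|>\mu>0$.
For every sufficiently large $\epsilon$ there is a stream satisfying (\ref{eq.margin}) on which FADO($\epsilon$) raises at least
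\[
	x=\left(\frac{1-2\tau}{4}\cdot\frac{1+\|\bar\wv\|^2-\mu^2}{\mu}\right)^{\frac{2}{1-2\tau}}
\]
alarms.
\end{Theorem}

For $\|\bar\wv\|\geq2\mu$ this matches (\ref{eq.main}) up to a factor depending only on $\tau$.
No bound that is free of $\epsilon$ can therefore have a smaller order.
Taking $\|\bar\wv\|=2\mu\to0$ gives $x\to\infty$ while $\|\bar\wv\|^2/\mu\to0$.
Hence (\ref{eq.source}) has to be read with $\|\bar\wv\|$ bounded away from zero, as we did above.

\medskip
\begin{proof}
Put $\alpha=\frac12-\tau$ and $M=\lceil x\rceil$, and define
\[
	p_0=\|\bar\wv\|^2-\mu^2>0,\qquad
	p_k=\Bigl(1-\frac{\gamma_k}{\epsilon}\Bigr)p_{k-1}+\gamma_k^2-2\mu\gamma_k .
\]
Let $1\leq j<M$, so that $j<x$. Since $\gamma_1=1$ and $\sum_{k\leq j}\gamma_k\leq j^\alpha/\alpha$,
\[
	\lim_{\epsilon\to\infty}p_j=p_0+\sum_{k=1}^j(\gamma_k^2-2\mu\gamma_k)\geq p_0+1-\frac{2\mu j^\alpha}{\alpha}>0 .
\]
So for all large $\epsilon>\mu$ we have $\mu^2<p_j+\mu^2\leq(2\epsilon-\mu)^2$ whenever $0\leq j<M$.

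We build the stream so that $r_k^2=p_k+\mu^2$, which is true for $k=0$.
Suppose it is true for some index $k-1<M$. Then $\mu<r_{k-1}\leq2\epsilon-\mu$.
As $n\geq 2$, the sphere of radius $\epsilon$ about the centre meets the sphere of radius $\epsilon-\mu$ about $\bar\wv$.
Present a common point.
It satisfies (\ref{eq.margin}) and is flagged, with $\rho=\epsilon$ and $\eta_k=\mu$.
The affine function (\ref{eq.g}) vanishes at $\epsilon$, so $g(\gamma_k)=(1-\gamma_k/\epsilon)g(0)$.
This says that $r_k^2=p_k+\mu^2$, and the construction continues until $M$ alarms have been raised.
\end{proof}

\section{Conclusions}

The mistake bound of FADO follows from the signs of one affine function at two points, summed over the alarms.
Its order is exact when the radius is unrestricted, and the slope of the same function improves it when the radius is fixed.
We have not determined whether the exponent $2/(1+2\tau)$ of Theorem \ref{thm.fixed} is the best possible.

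\begin{thebibliography}{9}

\bibitem{combettes}
Heinz H. Bauschke and Patrick L. Combettes.
\newblock \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Second edition, Springer, 2017.

\bibitem{bauschketung}
Heinz H. Bauschke and Tran Thanh Tung.
\newblock Finite convergence of a generalized perceptron algorithm.
\newblock arXiv:2604.22265, 2026.

\bibitem{block}
H. D. Block and S. A. Levin.
\newblock On the boundedness of an iterative procedure for solving a system of linear inequalities.
\newblock \emph{Proceedings of the American Mathematical Society}, 26:229--235, 1970.

\bibitem{kolobov}
Victor I. Kolobov, Simeon Reich, and Rafa{\l} Zalas.
\newblock Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems.
\newblock arXiv:1905.05660, 2019.

\bibitem{novikoff}
Albert B. J. Novikoff.
\newblock On convergence proofs for perceptrons.
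\newblock Technical report prepared for the Office of Naval Research, 1963.

\bibitem{pelckmans}
Kristiaan Pelckmans.
\newblock FADO: A deterministic detection/learning algorithm.
\newblock arXiv:1711.02361, 2017.

\bibitem{polyak}
Boris T. Polyak.
\newblock \emph{Introduction to Optimization}.
\newblock Optimization Software, 1987.

\bibitem{ridgway}
W. C. Ridgway.
\newblock \emph{An Adaptive Logic System with Generalizing Properties}.
\newblock PhD thesis, Stanford University, 1962.

\bibitem{shor}
Naum Z. Shor.
\newblock \emph{Minimization Methods for Non-Differentiable Functions}.
\newblock Springer, 1985.

\end{thebibliography}

\end{document}
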